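# Finding a Stopping Point of the Coordinate Descent Method for O-D Matrix Adjustment Is PPAD-Complete

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The coordinate descent method of Florian and Chen adjusts an O-D matrix to traffic counts by alternating an equilibrium assignment with a least squares step in which the route proportions are frozen. We ask how hard it is to find, by any algorithm, a point at which this method would stop. For increasing affine link costs and a prescribed tolerance, the problem is polynomial for one O-D pair and PPAD-complete for two pairs and a single counter. If each proportion may be in error by θ, it is polynomial for θ = 1/2 and PPAD-complete for every fixed positive θ < 1/2. This holds already for three pairs and one counter, and even when the prior matrix solves the bilevel problem to high accuracy. These two constructions use cost coefficients of exponential magnitude. With many pairs and counters, the problem remains PPAD-complete at a constant tolerance for a single origin, bounded data and routes of at most three links. In all three constructions the prior matrix reproduces the counts to any fixed relative precision.

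**Keywords:** O-D matrix adjustment, equilibrium assignment, mutually consistent solutions, computational complexity.

\* \* \* \* \* \* \* \* \*

## RÉSUMÉ

Nous étudions la difficulté de trouver un point d'arrêt de la méthode de Florian et Chen lorsque les coûts sont affines et croissants. À tolérance donnée, le problème est polynomial pour une paire origine-destination et PPAD-complet pour deux paires et un seul comptage. Si une erreur θ est admise sur les proportions, le seuil de difficulté est θ = 1/2 dès qu'il y a trois paires. Ces constructions emploient des coefficients de taille exponentielle. Avec de nombreuses paires et de nombreux comptages, la difficulté subsiste pour une seule origine et des données bornées.

**Mots-clés:** ajustement de matrices O-D, affectation d'équilibre, complexité.

## 1 Introduction

The adjustment of an origin-destination (O-D) matrix to counts on a congested network is a bilevel problem, since route choice responds to the matrix. The usual way around this difficulty is to freeze the route proportions while the matrix is updated. Spiess (1990) does so in his gradient method. Florian and Chen (1992) turn the idea into a coordinate descent method for the least squares matrix adjustment problem (MAP), with the matrix and the proportions as the two blocks of variables.

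Such alternating schemes need not solve the bilevel problem. Friesz and Harker (1985) show, for network design, that they compute a Cournot-Nash equilibrium instead. For matrix estimation, Yang (1995) treats the scheme as a heuristic, and Maher, Zhang and Van Vliet (2001) distinguish its *mutually consistent* solutions from the bilevel ones. Cascetta and Postorino (2001) study the corresponding fixed point problem in its own right. One might expect that giving up bilevel optimality buys an easier problem. We know of no work that examines whether it does.

We therefore ask: *how hard is it to find a point which passes the stopping test of Florian and Chen?* The answer involves the class PPAD (Papadimitriou, 1994), whose complete problems include the computation of Brouwer fixed points and Nash equilibria. The closest earlier result is that of Anagnostides et al. (2026a), who prove PPAD-completeness for fixed points of repeated risk minimization. In their reduction the dimension grows, and the response of the data to the decision can be chosen freely. Here the response must be a Wardrop equilibrium with separable costs, and it acts through proportions between 0 and 1. Klimm and Warode (2020) obtain PPAD-hardness from user-specific costs, but there the assignment itself is hard. In our networks it is a convex quadratic program.

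For increasing affine costs we locate the boundary of tractability in two parameters. One O-D pair is easy, while two pairs and one counter are hard (Theorems 1 and 3). An error of 1/2 in the proportions can always be achieved, by guessing that every proportion equals 1/2, while every smaller error is hard with three pairs and one counter (Theorems 2 and 4). The networks of Theorems 3 and 4 have exponentially large cost coefficients. Theorem 5 removes this feature, at the price of many pairs and counters. All the hard instances have unique route flows, so the dependence on the path decomposition noted by Li, Chen and Jin (2026) plays no part.

Several ideas are borrowed. We start from hardness theorems of Mehta (2014) and Deligkas et al. (2022), and we use Mehta's encoding of a circuit by a linear program. That two commodities can encode linear programs is due to Itai (1978); see also Ding, Kyng and Zhang (2022). Grids with crossing routes appear in the reductions for atomic congestion games of Ackermann, Röglin and Vöcking (2008) and Anagnostides, Panageas and Yan (2026b). Thresholds of 1/2 attained by a uniform guess are known for games (Deligkas et al., 2023).

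Section 2 defines the problem and gives the upper bounds. Section 3 contains the reductions. A small example and some concluding remarks follow.

## 2 Analysis of the Stopping Problem

Consider a directed network with links $a\in A$, O-D pairs $i\in I$ and counted links $\hat A\subseteq A$. All data are rational and encoded in binary. We assume that:

1. the link costs are $s_a(v_a)=\alpha_a+\beta_av_a$, with $\alpha_a\ge0$ and $\beta_a>0$;
2. every pair has a route, $g^{max}>0$, the prior matrix satisfies $0\le\hat g\le g^{max}$, and the counts satisfy $\hat v\ge0$.

The equilibrium link flows $v(g)$ are the unique minimizer of the Beckmann function $\sum_a\int_0^{v_a}s_a$ over the link flows feasible for the demand $g$. With the residuals $r_a=\hat v_a-v_a(g)$, $a\in\hat A$, the MAP is

$$\min_{0\le g\le g^{max}}F(g)=\tfrac12\|g-\hat g\|_2^2+\tfrac12\|r\|_2^2. \tag{1}$$

A *state* $(g,p)$ consists of a demand $0\le g\le g^{max}$ and equilibrium route proportions for $g$. For each pair these form a distribution on its shortest routes. Let $p_{ai}\in[0,1]$ be the proportion of pair $i$ which uses link $a$.

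At a state, Florian and Chen compute $w_i=g_i-\hat g_i-\sum_{a\in\hat A}p_{ai}r_a$. They move $g_i$ toward $g_i^{max}$ if $w_i<0$, and toward $0$ if $w_i>0$. They stop when this direction vanishes, that is, when $g=T$, where

$$T_i=\Pi_i\Big(\hat g_i+\sum_{a\in\hat A}p_{ai}r_a\Big) \tag{2}$$

and $\Pi_i$ is the projection onto $[0,g_i^{max}]$. Equivalently, $g$ solves the least squares problem in which $p$ is frozen. The stopping points are thus the mutually consistent solutions. Put $e(g,p)=\|g-T\|_\infty$. We study two problems:

$$(S)\qquad\text{given }\varepsilon>0,\text{ find a state with }e(g,p)\le\varepsilon;$$

$$(R_\theta)\qquad\text{find a state with }e(g,p)\le\theta\|r\|_1.$$

In $(R_\theta)$ the rational number $\theta>0$ is fixed. A state solves $(R_\theta)$ whenever it passes the exact test after each proportion in (2) has been altered by at most $\theta$.

We call a rational number *short* if its encoding length is polynomial in that of the data. Three standard facts will be used.

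- Convex quadratic programs can be solved exactly in polynomial time (Kozlov, Tarasov and Khachiyan, 1979).
- The distance from a point to a nonempty polyhedron is at most a constant times its largest constraint violation. The constant is short and depends only on the constraint matrix (Hoffman, 1952; Schrijver, 1986, Chapter 10).
- Let a self-map of a box be computable in polynomial time and *polynomially continuous*, meaning that a short input precision guarantees any given output precision. Then finding a point which it moves by at most $\varepsilon$ is in PPAD (Etessami and Yannakakis, 2010, Proposition 2.2).

**Lemma 1** *Let $x(g)=(x_{ai})$ be the vector of equilibrium link flows, disaggregated by O-D pair, which has least Euclidean norm. It can be computed in polynomial time, and $\|x(g)-x(g')\|\le\Gamma\|g-g'\|^{1/4}$ on $[0,g^{max}]$ for a short constant $\Gamma$.*

**Proof.** Let $X(g)$ be defined by flow conservation and $0\le x_{ai}\le g_i$. A Beckmann minimizer in $X(g)$ has no cycle of flow in any pair, so it decomposes into routes. Two convex quadratic programs give first $v(g)$ and then $x(g)$.

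Suppose that a function with Lipschitz constant $L$ and modulus of strong convexity $m$ is minimized over two convex compact sets at Hausdorff distance $\Delta$. The minimum values differ by at most $L\Delta$, so the minimizers are within $\Delta+2\sqrt{L\Delta/m}$ of each other. Apply this to the Beckmann function on the link flows arising from $X(g)$ and $X(g')$. Apply it again to $\|x\|^2$ on the sets $\{x\in X(g):\sum_ix_{ai}=v_a(g),\ a\in A\}$. In both cases Hoffman's bound controls $\Delta$, and all constants are short. □

**Theorem 1** *The problems $(S)$ and $(R_\theta)$ belong to PPAD. With a single O-D pair they can be solved in polynomial time.*

**Proof.** Let $\varepsilon'=\min(\varepsilon/2,\min_ig_i^{max})$. On the box $\prod_i[\varepsilon',g_i^{max}]$ put $p_{ai}=x_{ai}(g)/g_i$, and consider the map $g\mapsto(\max(\varepsilon',T_i))_{i\in I}$. By Lemma 1 it is computable in polynomial time and polynomially continuous. A point which it moves by at most $\varepsilon/2$ solves $(S)$. For one pair such a point is found by bisection.

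To reduce $(R_\theta)$ to $(S)$, let $\rho_0$ be the value of $\|r\|_1$ at $\hat g$. If $\rho_0=0$, then $\hat g$ is a solution. Otherwise choose a short $\varepsilon\le\theta\rho_0/2$ such that $\|g-\hat g\|_\infty\le\varepsilon(1+1/\theta)$ implies $\|r\|_1\ge\rho_0/2$. Let $(g,p)$ solve $(S)$. If $\theta\|r\|_1<\varepsilon$, then

$$\|g-\hat g\|_\infty\le\varepsilon+\|r\|_1\le\varepsilon(1+1/\theta),$$

and hence $\theta\|r\|_1\ge\varepsilon$, a contradiction. Thus $e\le\varepsilon\le\theta\|r\|_1$. □

**Theorem 2** *The problem $(R_{1/2})$ can be solved in polynomial time, for any number of O-D pairs and counters.*

**Proof.** Put $g_i(t)=\Pi_i(\hat g_i+t)$ and $\psi(t)=t-\frac12\sum_{a\in\hat A}(\hat v_a-v_a(g(t)))$. If $\psi(t)=0$, then every state with demand $g(t)$ satisfies

$$|g_i-T_i|\le\Big|\sum_{a\in\hat A}(\tfrac12-p_{ai})r_a\Big|\le\tfrac12\|r\|_1 .$$

It remains to find a zero of $\psi$ exactly. This function is continuous, and $\psi(-t_0)<0<\psi(t_0)$ for a short $t_0$.

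Fix the linear piece of each $\Pi_i$ and a complementarity pattern in the equilibrium conditions, written with node potentials. The equation $\psi(t)=0$ then becomes a linear system of polynomial size. The zero set is therefore a finite union of closed intervals whose endpoints have denominators at most some short integer $Q$.

Bisect until a zero is met, or until a sign change is enclosed in an interval of length less than $1/Q^2$. The least zero in that interval is one of the endpoints just described. It is the only rational number in the interval with denominator at most $Q$, and continued fractions recover it. □

## 3 The Reductions

A *linear circuit* is a circuit built from rational constants, additions, maxima and multiplications by rational constants. Mehta (2014, Theorem 14) proves that it is PPAD-hard to find a fixed point of a map $\Phi:[0,1]^2\to[0,1]^2$ given by a linear circuit. We need the following form of this result.

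**Lemma 2** *From $\Phi$ one can construct in polynomial time a linear circuit $\varphi:\mathbf R^2\to[-1,1]^2$ with the following property. If $\kappa\ge0$ and*

$$|\kappa z_i-\varphi_i(z)|<1-2\kappa,\qquad i=1,2, \tag{3}$$

*then a fixed point of $\Phi$ can be computed from $z$ in polynomial time.*

**Proof.** Fix the active branch of every maximum in $\Phi$. Minimizing $\|\Phi(u)-u\|_\infty$ over the points $u\in[0,1]^2$ at which these branches are active is a linear program of polynomial size. Hence there is a short $\varepsilon_0\in(0,1]$, valid for all choices of branches, such that a minimum below $\varepsilon_0$ is zero. Any $u$ with $\|\Phi(u)-u\|_\infty<\varepsilon_0$ therefore yields an exact fixed point.

Let $\pi$ be the projection onto $[0,1]^2$, and let $\varphi_i(z)$ be the projection of $(\Phi_i(\pi z)-z_i)/\varepsilon_0$ onto $[-1,1]$. If $|z_i|>2$, then $\varphi_i=-\operatorname{sign}z_i$, which contradicts (3). So $|z_i|\le2$, and (3) gives $|\varphi_i|<1$. Thus $\|\Phi(\pi z)-z\|_\infty<\varepsilon_0$, and we may take $u=\pi z$. □

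The next lemma is essentially Mehta's, with the coefficients made small by binary expansion.

**Lemma 3** *Let $\tilde f:[0,1]^2\to[0,1]^2$ be a linear circuit. One can construct in polynomial time a matrix $E$ with entries in $\{0,\pm1,\pm2\}$ and rational vectors $b,q$ such that, for each $\xi\in[0,1]^2$, the program*

$$\min\{q\cdot y:\ Ey=b,\ y\in[0,1]^J,\ (y_1,y_2)=\xi\} \tag{4}$$

*has a unique solution, and this solution satisfies $(y_3,y_4)=\tilde f(\xi)$.*

**Proof.** Write the circuit as $t_j^*=\ell_j(\xi,t_1^*,\dots,t_{j-1}^*)^+$, where the $\ell_j$ are affine and the last two values are the outputs. Let $\Lambda\ge1$ be a short bound on the absolute values of their coefficients, and put $W=4\Lambda+1$. Minimize $\sum_jW^{-j}t_j$ subject to $t_j-t'_j=\ell_j(\xi,t)$ and $t,t'\ge0$.

For a feasible point, $\Delta_j=t_j-t_j^*$ is at least $-\Lambda\sum_{k<j}|\Delta_k|$. Hence $\Delta_j\ge|\Delta_j|-2\Lambda\sum_{k<j}|\Delta_k|$, and

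$$\sum_jW^{-j}\Delta_j\ge\Big(1-\frac{2\Lambda}{W-1}\Big)\sum_jW^{-j}|\Delta_j|=\frac12\sum_jW^{-j}|\Delta_j| .$$

So $t^*$ is the unique optimum. Rescale $t$ and $t'$ by a short bound on their optimal values, so that all variables may be confined to $[0,1]$. Add equations which identify $y_3,y_4$ with the outputs.

Finally, clear denominators, so that all coefficients are integers of absolute value less than $2^m$. For each variable $y_j=y_{j,0}$ introduce $y_{j,1},\dots,y_{j,m}$ by the equations $2y_{j,s}=y_{j,s-1}$. Divide each old equation by $2^m$ and expand its coefficients in binary. It then has coefficients $0,\pm1$ in the new variables. □

We now show that the flows of two O-D pairs on one link can follow arbitrary circuit functions of their demands.

**Proposition 1** *Let $c,\delta,U,\tau$ be positive rationals with $c+\delta\le U$, and let $f:\mathbf R^2\to[0,c]^2$ be a linear circuit. In time polynomial in the size of these data and in $U/\delta$, one can construct an acyclic network with two O-D pairs and a link $a^*$ such that route flows are unique for demands in $[0,U]$, and*

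$$|p_{a^*i}\,g_i-f_i(g_1,g_2)|\le\tau\quad(i=1,2)\qquad\text{whenever }g_1,g_2\in[c+\delta,U]. \tag{5}$$

*Given also a rational $V\in[2c,U]$, the network can instead be built with a third pair. Then, for $g\in[0,U]^3$, route flows are unique, (5) holds provided $g_3\ge V$, and*

$$v_{a^*}\le V+\tau\ \text{ if }g_1+g_2\le V,\qquad v_{a^*}\ge V-\tau\ \text{ if }g_3\ge V. \tag{6}$$

**Proof.** *Step 1: the routes.* Apply Lemma 3 to

$$\tilde f_i(\xi)=\big(c-f_i(c+\delta+U\xi_1,\ c+\delta+U\xi_2)\big)/U .$$

Let $N$ be one plus twice the number of equations in $Ey=b$. Put $K=\lceil NJU/\delta\rceil$ and $\sigma=U/K$, so that $NJ\sigma\le\delta$.

The intended routes are called *lines*. Those of pair 1 are *rows* and those of pair 2 are *columns*. Pair $i$ has:

- for each $j\le J$, $N$ ordinary positive lines and $N$ ordinary negative lines of type $j$;
- $K$ input lines, which are positive of type $i$, and $K$ output lines, which are positive of type $i+2$;
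- a filler line and a main line, which have no type.

We impose the following equations on the line flows $h\ge0$.

- (E1) A row and a column of the same type and opposite signs have total flow $\sigma$.
- (E2) For each $j$, one positive row and one negative row of type $j$ have total flow $\sigma$.
- (E3) For each equation $\sum_jE_{mj}y_j=b_m$, take for every $j$ exactly $|E_{mj}|$ rows of type $j$ with the sign of $E_{mj}$. Their total flow is $\sigma(b_m+\sum_{j:E_{mj}<0}|E_{mj}|)$.
- (E4) Each filler line has flow $\delta-NJ\sigma$.
- (E5) In each pair, the main line and the output lines have total flow $c$.

By the choice of $N$, we can use ordinary rows in (E2) and (E3), each at most once. The sets of lines in (E2)–(E5) are then disjoint. Call them *groups*, and let every other line form a group by itself.

Equations (E1) and (E2) say that, for some $y\in[0,1]^J$, all positive lines of type $j$ carry $\sigma y_j$ and all negative ones carry $\sigma(1-y_j)$. Then (E3) says that $Ey=b$. By (E5), the main line of pair $i$ carries $c-Uy_{i+2}$. Summing over the lines of pair $i$ gives $g_i=\delta+c+Uy_i$.

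Write $q\cdot y$ as $\tilde q\cdot h$, using one positive line of each type. For $g_1,g_2\in[c+\delta,U]$, Lemma 3 shows that $\tilde q\cdot h$ has a unique minimizer $h^*$ subject to $h\ge0$, the demand constraints and (E1)–(E5). Its main lines carry $f_1(g)$ and $f_2(g)$.

*Step 2: the network.* For each row $k$ and column $l$ create a *crossing link* $a_{kl}$. Join its head to the tails of $a_{k,l+1}$ and $a_{k+1,l}$, when these exist. For each group of pair $i$ create a node, joined to the origin $o_i$ by a *feeder link* leaving $o_i$. From this node an *entry link* leads to the first crossing of each line in the group. The last crossing of each line of pair $i$ is joined to the destination $d_i$.

All rows have the same number of links. Any other route from $o_1$ to $d_1$ also moves down a column, and so has more links. The same is true for the columns and pair 2.

Each of our equations now prescribes the flow on a link of its own: a crossing link for (E1), and a feeder link for the others. Write these equations as $v_a=\bar v_a$, $a\in A^0$. Let $a^*$ be the crossing of the two main lines.

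If a third pair is wanted, give it two routes of three links each. One goes from a new origin to the tail of $a^*$, through $a^*$, and on to a new destination. The other is a bypass made of new links. Count both as lines, and add $a^*$ to $A^0$ with $\bar v_{a^*}=V$. This creates no other routes. When $g_3\ge V$, the added equation merely determines the two new flows, since the main lines carry at most $2c\le V$. So $h^*$ extends uniquely.

*Step 3: the costs.* For $M\ge1$ define $\tilde s_a(v)=v/M$. Add $M(v-\bar v_a)$ if $a\in A^0$, and add $\tilde q_k$ if $a$ is the entry link of line $k$. Let $S$ bound all the $|\tilde s_a|$ on $[0,3U]$, and set

$$s_a=L+\tilde s_a,\qquad L=2|A|S+1 .$$

These costs satisfy Assumption 1, and a route with more links is always more expensive. Hence only lines are used. Each line has a link that belongs to no other line, so the route flows are unique.

On line flows, $\sum_av_a$ depends only on $g$. The equilibrium $h$ therefore minimizes

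$$\tilde q\cdot h+\frac M2\sum_{a\in A^0}(v_a-\bar v_a)^2+\frac1{2M}\sum_{a\in A}v_a^2$$

subject to $h\ge0$ and the demand constraints.

*Step 4: the choice of $M$.* Let $Q$ be a short bound on $|\tilde q\cdot h|$ and $\sum_av_a^2$ for demands at most $U$. Comparing $h$ with $h^*$ gives

$$\tilde q\cdot h\le\tilde q\cdot h^*+\frac Q{2M},\qquad\sum_{a\in A^0}(v_a-\bar v_a)^2\le\frac{5Q}M .$$

The constraints which define $h^*$, together with $\tilde q\cdot h\le\tilde q\cdot h^*$, have $h^*$ as their only solution. Their matrix depends on neither $g$ nor $M$. By Hoffman's bound, a short $M$ ensures $\|h-h^*\|_\infty\le\tau$ for all the demands considered. This proves (5).

For (6), write $v=v_{a^*}$ and let $x$ be the flow of pair 3 on $a^*$. Apart from the common term $3L$, its two routes cost $M(v-V)+(v+2x)/M$ and $3(g_3-x)/M$. If $v>V\ge g_1+g_2$, then $x>0$, so $v-V\le3U/M^2$. If $v<V\le g_3$, then the bypass is used, so $V-v\le3U/M^2$. It suffices to require also $M^2\ge3U/\tau$. □

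In the next two proofs $a^*$ is the only counted link. We write $p_i$, $v$ and $r$ for its proportions, flow and residual. Membership in PPAD always follows from Theorem 1.

**Theorem 3** *Fix a rational $\rho\in(0,10^{-3}]$. The problem $(S)$ with $\varepsilon=\rho/50$ is PPAD-complete for acyclic networks with two O-D pairs, one counter and unique route flows. This holds with the fixed data $\hat g=(1,1)$, $g^{max}=(2,2)$, $\hat v=1$, and with the prior matrix reproducing the count to within $2\rho$.*

**Proof.** Put $z_i=200(g_i-1-\rho/2)/\rho$ and $\varphi=\varphi(z)$. For $\{i,j\}=\{1,2\}$ define

$$\bar r=\rho\Big(1+\frac{\varphi_1+\varphi_2}{20}\Big),\qquad\bar p_i=\frac12\Big(1+\frac{\varphi_i-\varphi_j}{20}\Big),\qquad f_i=\bar p_i-\frac{\bar r}2 .$$

Apply Proposition 1 with $c=0.55$, $\delta=0.04$, $U=2$ and $\tau=\rho^2$. Since $f_1+f_2=1-\bar r$, we have

$$|r-\bar r|\le2\rho^2\ \text{ and }\ 0<r<2\rho\qquad\text{whenever }g_1,g_2\ge0.59. \tag{7}$$

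This applies in particular at $\hat g$.

Let $(g,p)$ solve $(S)$. If $r\le-0.4$, then $p_ig_i\le p_i(1-0.4p_i)+\varepsilon\le0.6+\varepsilon$. This gives $v<1.4$, a contradiction. Hence $T_i\ge0.6$ and $g_i\ge0.59$, so (5) and (7) apply.

It follows that $T_i=1+p_ir$ and $|g_i-1|\le3\rho$. Therefore

$$|p_i-\bar p_i|\le3\rho+\rho^2+0.55\rho\le4\rho,\qquad|p_ir-\bar p_i\bar r|\le2\rho^2+4.4\rho^2\le7\rho^2 .$$

Now $\bar p_i\bar r=\rho\big(\frac12+\frac{\varphi_i}{20}+\frac{\varphi_i^2-\varphi_j^2}{800}\big)$ and $g_i-1=\rho\big(\frac12+\frac{z_i}{200}\big)$. Dividing $|g_i-T_i|\le\rho/50$ by $\rho$, we obtain

$$\Big|\frac{z_i}{200}-\frac{\varphi_i}{20}\Big|\le\frac1{50}+\frac1{800}+7\rho<0.03 .$$

Thus (3) holds with $\kappa=1/10$, and Lemma 2 yields a fixed point of $\Phi$. □

With a third pair, the bound of Theorem 2 cannot be improved, even when the bilevel problem presents no difficulty.

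**Theorem 4** *Fix rationals $0<\theta<1/2$ and $0<\rho\le(1-2\theta)/80$. The problem $(R_\theta)$ is PPAD-complete for acyclic networks with three O-D pairs, one counter and unique route flows. This holds with the fixed data $\hat g=(1,1,10)$, $g^{max}=(2,2,20)$, $\hat v=4+\rho$, and with the prior matrix reproducing the count to within $2\rho$. Moreover, for any $\zeta>0$ supplied to the reduction in binary, every global solution of the MAP can be made to lie within distance $\zeta$ of $\hat g$.*

**Proof.** Put $\delta=(1-2\theta)/20$, so that $\rho\le\delta/4$. Let

$$z_i=\frac{g_i-1-\rho/2}{\delta\rho},\qquad f_i=(1-2\delta)\,\frac{1+\varphi_i(z)}2,\qquad i=1,2 .$$

Apply Proposition 1 with three pairs, $c=1-2\delta$, $U=20$, $V=4$ and $\tau=\min(\delta\rho,\zeta^2/4)$.

By (6), every state has $0<\rho-\tau\le r<5$, and $r\le\rho+\tau$ when $g_3\ge4$. Hence $F(\hat g)\le\frac12(\rho+\tau)^2$, while $F(g)\ge\frac12\|g-\hat g\|_2^2+\frac12(\rho-\tau)^2$ for all $g$. A global solution of (1) thus satisfies $\|g-\hat g\|_2^2\le4\rho\tau\le\zeta^2$.

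Let $(g,p)$ solve $(R_\theta)$. Since $r>0$, we have $T_3\ge10$ and $g_3\ge7.5$. So $|r-\rho|\le\delta\rho$. For $i=1,2$ it follows that $T_i=1+p_ir$ and $|g_i-1|\le\frac32r\le\delta$. Then (5) applies, and

$$\Big|p_i-\frac{1+\varphi_i}2\Big|\le|p_i-p_ig_i|+\tau+2\delta\le4\delta .$$

Dividing $|g_i-1-p_ir|\le\theta r$ by $\rho$ gives $|\frac12+\delta z_i-p_i|\le\theta+2\delta$. Together these inequalities yield

$$|2\delta z_i-\varphi_i|\le2\theta+12\delta=1-8\delta .$$

Thus (3) holds with $\kappa=2\delta$. □

The preceding networks are deep and have large coefficients. For a construction with neither feature we start from the Pure-Circuit problem.

An instance has a set of nodes, each the output of exactly one gate, and the nodes of a gate are distinct. One must assign a value in $\{0,1,\bot\}$ to every node. A NOT or NOR gate must output 1 if all its inputs are 0, and must output 0 if some input is 1. A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$, and both must equal the input when the input lies in $\{0,1\}$. This problem is PPAD-complete even if every node is an input of exactly one gate (Deligkas et al., 2022, Corollary 2.3).

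**Lemma 4** *It is PPAD-hard to find $y\ge0$ such that*

$$\Big|y_j-\Big(b_j-2\sum_{k\in N_j}y_k\Big)^+\Big|\le\frac1{12}\quad\text{for all }j, \tag{8}$$

*where $b_j\in\{2,7/2\}$, $|N_j|\in\{1,2\}$, $j\notin N_j$, and each index lies in at most two of the sets $N_j$.*

**Proof.** Read $y_j\le1/12$ as 0, $y_j\ge1$ as 1, and other values as $\bot$. For the output $j$ of a NOT or NOR gate, let $N_j$ be its set of inputs and let $b_j=2$. Then (8) enforces the gate.

For a PURIFY gate with input $u$ and outputs $u',u''$, add an index $t$ with $N_t=\{u\}$ and $b_t=2$. Put $N_{u'}=N_{u''}=\{t\}$, $b_{u'}=2$ and $b_{u''}=7/2$. If $u$ reads 0, then $y_t\ge7/4$ and both outputs read 0. If $u$ reads 1, then $y_t\le1/12$ and both read 1. In every case, either $y_t\ge1$ and $u'$ reads 0, or $y_t<1$ and $u''$ reads 1. □

**Theorem 5** *There is an absolute constant $\varepsilon>0$ such that, for each fixed rational $\rho\in(0,1)$, the problem $(S)$ is PPAD-complete on instances with the following properties.*

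1. *There is a single origin. Each pair has at most three routes, which are link-disjoint and have at most three links each.*
2. *All cost coefficients and data belong to a finite set which depends only on $\rho$.*
3. *The prior matrix reproduces every count with relative error at most $\rho$.*
4. *Every solution lies in the box $\mathcal B=\{g:\hat g_i-\varepsilon\le g_i\le g_i^{max},\ i\in I\}$. On $\mathcal B$ all routes are used, the route flows are unique and affine in $g$, and $F$ is a strictly convex quadratic function.*

**Proof.** Take a system (8). Let $M\ge32$ and $G\ge10$ be large integers and let $\varepsilon\le1/180$ be small; all three will be absolute constants. Put $H=\lceil MG/\rho\rceil$ and $\nu_j=1/(1+4|N_j|)\in\{1/5,1/9\}$. Let $n_j\le2$ be the number of sets $N_l$ which contain $j$.

The nodes are the origin $o$, two nodes $B_j,D_j$ for each $j$, and a node $C_{kj}$ for each $k\in N_j$. The links are as follows.

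| link | cost | count |
|---|---|---|
| $oB_j$ | $v$ | none |
| $B_jD_j$ | $v+3H+8$ | none |
| $B_kC_{kj}$ | $v$ | $H+2\nu_jMG$ |
| $C_{kj}D_j$ | $Mv+G+(2+n_j-n_k)H$ | none |

The pair $(o,D_j)$ has demand $g_j=G-y_j$, upper bound $G$ and prior

$$\hat g_j=G-4(1-\nu_j)-\nu_jb_j .$$

It has a main route $oB_jD_j$ and, for each $k\in N_j$, a side route $oB_kC_{kj}D_j$, whose flow we call $x_{kj}$. The pair $(o,C_{kj})$ has a single route, and both its prior and its upper bound equal $H$. Properties 1 and 2 are clear.

A counted link carries at most $H+G$, and $2\nu_jM>1$. So all residuals are positive at every state. Hence $T\ge\hat g$, and every solution of $(S)$ lies in $\mathcal B$. On $\mathcal B$ we have $0\le y_j\le4-\frac1{18}+\varepsilon$, and therefore

$$\tfrac1{10}\le8-2y_j+y_k\le12. \tag{9}$$

Let $g\in\mathcal B$, and let $X$ be the largest side flow at equilibrium. Adding up link costs shows that the side route through $B_k$ exceeds the main route of $j$ in cost by

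$$Mx_{kj}-(8-2y_j+y_k)+\eta_{kj}. \tag{10}$$

Here $\eta_{kj}$ is a signed sum of at most 16 terms. Each term is a side flow, or the amount by which the demand of a single-route pair falls short of $H$. Thus $|\eta_{kj}|\le16\max(X,\varepsilon)$.

If $X>0$, then (10) is nonpositive for a route which carries $X$. This gives $MX\le12+16\max(X,\varepsilon)$, and so $X\le24/M$. Consequently every main route is used, and (10) is always nonnegative.

For large $M$ and small $\varepsilon$ we have $|\eta_{kj}|<1/10$. Then (9) forces $x_{kj}>0$, so (10) vanishes. All routes are thus used throughout $\mathcal B$. The route flows solve a strictly convex quadratic program in which only the demand equations are active, so they are affine in $g$. This proves Property 4. At $\hat g$ each residual lies between $0$ and $MG\le\rho H$, which proves Property 3.

In what follows, $O(\cdot)$ hides absolute constants, and $\omega=\varepsilon+1/M+1/G$. Write $r_{kj}$ for the residual on $B_kC_{kj}$. On $\mathcal B$ we have $r_{kj}=2\nu_jMG+O(1)$ and $g_j=G+O(1)$. Since (10) vanishes, the sum in (2) for the pair $(o,D_j)$ is

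$$\sum_{k\in N_j}Mx_{kj}\cdot\frac{r_{kj}}{Mg_j}=2\nu_j\sum_{k\in N_j}(8-2y_j+y_k)+O(\omega).$$

Put $\xi_j=b_j-2\sum_{k\in N_j}y_k$. Using $4\nu_j|N_j|=1-\nu_j$, we obtain

$$G-T_j=\big((1-\nu_j)y_j+\nu_j\xi_j\big)^++O(\omega).$$

At a solution of $(S)$ the left side is within $\varepsilon$ of $y_j$. Hence $\min(y_j,\nu_j(y_j-\xi_j))=O(\omega)$, and

$$|y_j-\xi_j^+|=|\min(y_j,y_j-\xi_j)|\le9\,|\min(y_j,\nu_j(y_j-\xi_j))|=O(\omega).$$

Fix $M$, $G$ and $\varepsilon$ so that the last bound is at most $1/12$. Then $y$ solves (8). □

These results also bear on the word "descent". By a *descent method* for $(S)$ we mean polynomial-time procedures which give an initial iterate, the successor of an iterate and an integer merit value. Iterates have polynomial length. Each iterate must either yield a solution in polynomial time or have a successor of smaller merit. The merit function and the number of iterations are otherwise unrestricted.

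**Corollary 1** *Unless PPAD ⊆ PLS, there is no descent method for $(S)$, even on the instances of Theorem 3 or those of Theorem 5.*

**Proof.** Such a method would place the problem in the class PLS of polynomial local search problems, by the definition of that class. □

By contrast, finding an approximate stationary point of a smooth function on a box lies in PPAD ∩ PLS (Fearnley et al., 2023).

## 4 A Numerical Example

The network of Braess (1968) illustrates the different solution concepts. It has one pair $(o,d)$. The links $(o,1)$ and $(2,d)$ cost $10v$, the links $(o,2)$ and $(1,d)$ cost $50+v$, and the link $(1,2)$ costs $10+v$. Only the last link is counted. Its equilibrium flow is

$$v(g)=\begin{cases}g&\text{if }g\le40/11,\\(80-9g)/13&\text{if }40/11\le g\le80/9,\\0&\text{if }g\ge80/9.\end{cases}$$

Take $\hat g=1$, $\hat v=17$ and $g^{max}=20$. Run the method of Florian and Chen from $g=1$, with the largest step allowed by their Lemma 2. At $g=1$ we have $p=1$, and the step $8/19$ toward $20$ leads to $g=9$. There $p=0$, and the step $8/9$ toward $0$ leads back to $g=1$.

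A stopping point must satisfy $g(g-1)=v(17-v)$ with $g>0$. The only solution in the relevant ranges is $g=6$.

| point | $g$ | $p$ | $F$ | $e$ |
|---|---|---|---|---|
| odd iterates | 1 | 1 | 128 | 16 |
| even iterates | 9 | 0 | 176.5 | 8 |
| unique stopping point | 6 | 1/3 | 125 | 0 |
| point given by Theorem 2 | 9.5 | 0 | 180.625 | 8.5 |
| solution of the MAP | 40/11 | 1 | 92.77 | 118/11 |

The iterates cycle, and the stopping point is not a local minimum, since $F'(6)=200/13$. So the convergence to a local minimum asserted in Theorem 4 of Florian and Chen does not hold without further conditions. With one pair, bisection removes the cycling. Our Theorem 3 shows that with two pairs no polynomial-time remedy exists unless all of PPAD can be solved in polynomial time.

## 5 Conclusion

For affine costs, freezing the route proportions replaces the matrix adjustment problem by a PPAD-complete fixed point problem. The boundary of tractability lies between one and two O-D pairs, and at an error of 1/2 in the proportions. The hardness does not come from the nonconvexity or nonsmoothness of the bilevel objective. In Theorem 4 the prior matrix already solves the bilevel problem to high accuracy. In Theorem 5 the objective is a strictly convex quadratic on a box containing all the stopping points.

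These are worst-case results, and they do not conflict with the reported practical success of such methods. They show that a general efficiency guarantee needs more than a good prior, few counters or short routes. We have not determined the threshold in $(R_\theta)$ for exactly two pairs. Nor do we know whether hardness persists when the cost coefficients and the number of pairs are both bounded.
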